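# How Few Nodes Can Hold Most of the Shapley Value? Tight Bounds for Game-Theoretic Network Centrality

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley value-based centrality divides a fixed total among the nodes of a network. We determine how unequal this division can be in the distance-cutoff and distance-decay games of Michalak et al. (2013), on undirected $n$-node networks, with the cutoff or decay function fixed and $n\to\infty$. In weighted networks, the largest share that $n^\alpha$ nodes can hold is an explicit step function of $\alpha$, whose steps can occur only at $1/2,2/3,3/4,\dots$. In unweighted networks, the steps are located by a linear program and can occur elsewhere, for instance at $2/5$. We then find the size of the smallest set that can hold a majority of the centrality in the unweighted cutoff game however the nodes are valued. Such sets are the $r$-monopolies of the local-majority literature, where, to our knowledge, their minimum size has remained open for odd $r\ge3$. We prove that it is $\Theta(n^{(3J+1)/(5J+2)})$, where $J=\lfloor\log_4((3r-1)/2)\rfloor$. The exponent is thus $4/7$ for $r=3,5,7,9$, becomes $7/12$ at $r=11$, and tends to $3/5$.

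## 1. Introduction

Centrality measures are often used to single out a small group of nodes, such as the people to vaccinate or the customers to approach first. Game-theoretic centrality does this by assigning a value to every coalition of nodes and scoring each node by its Shapley value (Shapley, 1953). The scores add up to the value of the whole network, so one can speak of the *share* of all centrality that a group holds.

Michalak, Aadithya, Szczepański, Ravindran, and Jennings (2013) studied five such games. We consider the two that are based on distance.

- In $g_3$, a coalition is worth the number of nodes within a cutoff distance $r$ of it. Their game $g_1$ is the case $r=1$ on an unweighted network.
- In $g_4$, a node at distance $d$ from the coalition adds $f(d)$ to its worth, for a decay function $f$.

With a single cutoff, a handful of nodes can hold almost everything. In a complete bipartite network with 99 nodes on one side, those nodes hold about 99% of the centrality of $g_1$, however large the other side grows. Since $g_4$ is an average of games $g_3$, one might expect it to behave similarly. It does not. For $f(d)=1/(1+d)$, no set of $o(\sqrt n)$ nodes in any weighted network holds more than about 17%, and a majority takes order $n^{3/4}$ nodes.

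This paper asks *how few nodes can hold a given share of the Shapley value*. Table 1 gives an overview.

| Game | Network | Requirement on the set | Smallest possible size |
|---|---|---|---|
| $g_4$ | weighted | a fixed share strictly between $\Lambda_{k-1}(f)$ and $\Lambda_k(f)$ | $\Theta(n^{1-1/k})$ |
| $g_3$ | unweighted | a fixed share above $1-1/\lvert A\rvert$ and below 1, at every cutoff in $A$ | $\Theta(n^{1-\tau(A)})$ |
| $g_3$, odd $r\ge 3$ | unweighted | a majority for all node values | $\Theta(n^{(3J+1)/(5J+2)})$ |

Table 1: Our results for undirected networks. The quantities $\Lambda_k(f)$, $\tau(A)$ and $J$ are defined in Section 4.

Our contributions are as follows.

- For $g_4$ on weighted networks, we bound the share of every set, and show that the bound is asymptotically attained between consecutive critical sizes $n^{1-1/k}$ (Theorem 1).
- For unweighted networks, we determine how many nodes are needed to dominate at any finite set $A$ of cutoffs simultaneously (Theorem 2). This gives the largest shares in $g_4$. For two cutoffs we obtain a closed form.
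- We let nodes have arbitrary non-negative values, and determine how small a set can be if it holds a majority whatever the values are (Theorem 3). This settles the order of the smallest $r$-monopoly for every odd $r\ge3$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the results, and Section 5 evaluates them for specific games. Section 6 concludes. Appendix A verifies one construction.

## 2. Related Literature

Suri and Narahari (2008) used the Shapley value of $g_1$ to select influential nodes. Michalak et al. (2013) derived the closed forms from which we start. The formula for $g_1$ is a variant of the $\beta$-measure of van den Brink and Gilles (2000). Later work addresses algorithms, axioms and empirical performance (Chen & Teng, 2017; Tarkowski, Michalak, Rahwan, & Wooldridge, 2018; Dharmawan, Limanta, Liu, & Chin, 2026). We know of no study of how concentrated these centralities can be.

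The closest mathematical work comes from distributed computing and is surveyed by Peleg (2002). Linial, Peleg, Rabinovich, and Saks (1993) proved tight bounds on what local averages at *all* radii $1,\dots,r$ imply about a global average. Their idea, that balls must grow as the radius doubles, underlies Theorem 1, which adapts it to real radii and decay functions. The covering step in that proof is the Vitali argument for modified maximal functions (Sawano, 2005). Theorem 2 passes from the radii $1,\dots,r$ to arbitrary sets of radii, where doubling alone no longer determines the answer.

An *$r$-monopoly* is a set that forms a majority of every ball of radius $r$. For $r=1$ the smallest size is $\Theta(\sqrt n)$ (Linial et al., 1993). For larger $r$, the best results we know of are due to Bermond, Bond, Peleg, and Perennes (2003). They give the order $n^{3/5}$ for even $r$. For odd $r\ge3$ they give a lower bound of $\Omega(n^{6/11})$, which does not match the constructions. Theorem 3 closes this gap. We include the even case because it takes only a few extra lines, and we do not claim it as new.

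Our constructions are layered graphs in the spirit of those papers. Our lower bounds for unweighted networks use the entropy of randomly chosen walks, a technique familiar from work on Sidorenko's conjecture (Szegedy, 2014). Apart from the Shapley formula and elementary properties of entropy (Cover & Thomas, 2006), the proofs use no outside results.

## 3. Preliminaries and Notation

A *network* is an undirected graph on a set $V$ of $n$ nodes, with positive edge lengths. It is *unweighted* if all lengths are 1. We write $d$ for shortest-path distance and $B(u,r)=\{v:d(u,v)\le r\}$. For $S\subseteq V$, let
$$\rho(u,r)=\frac{|S\cap B(u,r)|}{|B(u,r)|}.$$

Give each node a value $\omega(u)\ge0$, equal to 1 unless stated otherwise. In $g_3$ with cutoff $r$, a coalition $C$ is worth $\sum_{u:\,d(u,C)\le r}\omega(u)$. In a random order of the nodes, $\omega(u)$ is contributed by the first member of $B(u,r)$. Hence, as in Michalak et al. (2013, Section 4.3),
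$$\sum_{v\in S}SV_{g_3}(v)=\sum_{u\in V}\omega(u)\,\rho(u,r).\tag{1}$$

A *decay function* is a non-increasing, left-continuous function $f$ on $[0,\infty)$ with $f(0)=1$ and $f(\infty)=\lim_{d\to\infty}f(d)=0$. In $g_4$, a coalition $C$ is worth $\sum_u f(d(u,C))$. Let $\mu$ be the probability measure on $[0,\infty)$ with $\mu([d,\infty))=f(d)$. Then $g_4$ is the $\mu$-average of the games $g_3$. By linearity, the share of $S$ in $g_4$ is
$$\operatorname{sh}(S)=\frac1n\sum_{v\in S}SV_{g_4}(v)=\frac1n\sum_{u\in V}\int\rho(u,r)\,d\mu(r).\tag{2}$$

A *doubling chain* is a sequence of positive reals $r_1,\dots,r_k$ with $r_{i+1}\ge2r_i$.

**Entropy.** Logarithms are to base 2, and $H$ is Shannon entropy. For a random node $w$, put $\beta_\ell(w)=\mathbb E\log|B(w,\ell)|$. We often use the inequality $H(u\mid v)\le H(z\mid v)+H(u\mid z)$.

**Proposition 1.** *Let $u,w,z,z'$ be random nodes.*

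*(i) If always $d(w,z)\le i$ and $d(z,z')\le j$, then $H(z'\mid z)\le\beta_{i+j}(w)$.*

*(ii) Suppose that always $\rho(w,r)\ge\varepsilon>0$. Given $(u,w)$, let $v$ be uniform in $S\cap B(w,r)$. Then*
$$H(u\mid v)\ge H(u)+\beta_r(w)-\log(|S|/\varepsilon).$$

*Proof.* For (i), $H(z'\mid z)\le\mathbb E\log|B(z,j)|$ and $B(z,j)\subseteq B(w,i+j)$. For (ii), write $H(u\mid v)=H(u)+H(v\mid u)-H(v)$. Here $H(v)\le\log|S|$, and $H(v\mid u)\ge H(v\mid u,w)\ge\beta_r(w)+\log\varepsilon$. □

In an unweighted network, a *walk* is a sequence of nodes in which consecutive nodes are equal or adjacent. For each $r$, and each ordered pair of nodes at distance at most $r$, we fix a walk of exactly $r$ steps between them.

**Towers.** Let $1=c_0,c_1,\dots,c_m$ be positive integers, each dividing the next. Cut $\{1,\dots,N\}$ into consecutive blocks of size $c_a$, the last possibly smaller, and call these blocks the nodes of *level* $a$. Joining each block to the block that contains it on the next level gives a forest, which we call a *tower*.

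To *blow up* a node is to replace it by several copies, each adjacent to all copies of its neighbours. This does not shorten any distance. A path in the forest climbs to some level $a$ and then descends. So if level $b$ is not blown up, a node on level $h$ has within distance $r$ at most
$$\sum_{a\ge\max(h,b),\ \ 2a-h-b\le r}c_a/c_b\tag{3}$$
nodes of level $b$.

## 4. Concentration of Shapley Value-Based Centrality

### 4.1 Game 4 on weighted networks

Put $\Lambda_0(f)=0$ and
$$\Lambda_k(f)=\sup\sum_{i=1}^k\big(f(r_i)-f(2r_i)\big),$$
where the supremum is over doubling chains of length $k$.

**Theorem 1.** *Let $f$ be a decay function and $k\ge1$.*

*(a) In every network, every set $S$ satisfies*
$$\operatorname{sh}(S)\le\Lambda_k(f)+2\sqrt{|S|/n^{k/(k+1)}}.$$

*(b) For every $\varepsilon>0$ and all large $n$, some connected weighted network on $n$ nodes has a set $S$ with $|S|=O_{k,\varepsilon}(n^{(k-1)/k})$ and $\operatorname{sh}(S)\ge\Lambda_k(f)-\varepsilon$.*

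Thus the largest share of $n^\alpha$ nodes tends to $\Lambda_k(f)$ throughout the range $\frac{k-1}{k}<\alpha<\frac{k}{k+1}$.

*Proof.* (a) Let $Q=n^{1/(k+1)}$ and $\varepsilon=\sqrt{Q|S|/n}$. We may assume $0<\varepsilon<1$. Call $u$ *exceptional* if for some $r_u\ge0$,
$$|S\cap B(u,r_u)|\ge(\varepsilon/Q)\,|B(u,2r_u)|.$$

Repeatedly select a remaining exceptional node $u$ with the largest $r_u$, and discard all nodes in $B(u,2r_u)$. The balls $B(u,r_u)$ of the selected nodes are disjoint. The number of exceptional nodes is therefore at most $(Q/\varepsilon)|S|=\varepsilon n$.

Let $u$ be any other node, and let $A=\{r:\rho(u,r)\ge\varepsilon\}$. Every $r\in A$ satisfies $|B(u,2r)|>Q|B(u,r)|$. So $0\notin A$, and since $Q^{k+1}=n$, the set $A$ contains no doubling chain of length $k+1$.

The set $A$ is a finite union of intervals that are closed on the left. We may therefore take $r_1=\min A$ and $r_{i+1}=\min(A\cap[2r_i,\infty))$ for as long as these sets are non-empty. This covers $A$ by at most $k$ intervals $[r_i,2r_i)$. Hence $\int\rho(u,r)\,d\mu\le\Lambda_k(f)+\varepsilon$, and (2) gives the claim.

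(b) Fix a doubling chain $r_1,\dots,r_k$ and an integer $K\ge2$. Let $U=\{1,\dots,N\}$, where $N=\lfloor(1-1/K)n\rfloor$, and let $q=\lceil N^{1/k}\rceil$. For each $i\in\{1,\dots,k\}$, cut $U$ into consecutive blocks of size $q^i$. For each such block add $Kq^{i-1}$ new nodes, joined to all its members by edges of length $r_i$. Let $S$ consist of the new nodes, so that
$$|S|\le kK(N/q+q^{k-1})=O(n^{(k-1)/k}).$$
Bring the number of nodes up to $n$ by attaching leaves with edges of length $2r_k$.

Let $u\in U$ and $r\in[r_i,2r_i)$. A path of length at most $r$ between nodes of $U$ uses only edges of lengths $r_1,\dots,r_{i-1}$. So $B(u,r)$ has at most $q^{i-1}$ nodes outside $S$, and at least $Kq^{i-1}$ inside. Consequently,
$$\operatorname{sh}(S)\ge\frac Nn\cdot\frac K{K+1}\sum_i\big(f(r_i)-f(2r_i)\big).$$
It remains to take a nearly optimal chain and $K$ large. □

### 4.2 Games 3 and 4 on unweighted networks

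The construction above uses long edges. In an unweighted network these must become paths, and the inner nodes of those paths dilute the share of $S$. A linear program accounts for this effect exactly.

Let $A$ be a finite non-empty set of positive integers, and let $m=\max A$. Define $\tau(A)$ as the largest $\tau$ for which there are reals
$$0\le x_1\le\dots\le x_{2m}\le1,\qquad 0=y_0\le y_1\le\dots\le y_m$$
such that
$$y_a-y_b\le x_{2a-b}\quad(0\le b<a\le m),\qquad x_r+\tau\le y_r\quad(r\in A).\tag{4}$$

Given $x$, the largest admissible $y$ is
$$y_0=0,\qquad y_a=\min_{b<a}(x_{2a-b}+y_b).\tag{5}$$
This sequence is non-decreasing. Indeed, if the minimum for $y_a$ is attained at $b=a-1$, then $y_a\ge y_{a-1}$. Otherwise the same $b$ gives $y_{a-1}\le x_{2a-2-b}+y_b\le y_a$.

**Proposition 2.** *If the longest doubling chain in $A$ has length $k$, then $\frac1{k+1}\le\tau(A)\le\frac1k$. If $1\in A$, then $\tau(A)=\frac1k$.*

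*Proof.* For $r\in A$, (4) gives $x_{2r}\ge y_r\ge x_r+\tau$. Following a chain yields $k\tau\le1$.

Conversely, let $\kappa(a)$ be the length of the longest doubling chain in $A\cap[0,a]$. Then $\kappa(a)\le\kappa(a/2)+1$, with equality if $a\in A$. Let $c=0$ if $1\in A$, and $c=1$ otherwise. Put
$$\tau=\frac1{k+c},\qquad x_\ell=\tau\,(c+\kappa(\ell/2)),\qquad y_a=\tau\,(c+\kappa(a))\quad(a\ge1).$$
Then $y_a=x_{2a}$, and $y_r=x_r+\tau$ for $r\in A$. For $1\le b<a$ we have $y_a-y_b\le y_a-\tau\le x_a\le x_{2a-b}$. □

**Theorem 2.** *Let $0<\varepsilon<1$, and consider unweighted networks.*

*(a) If $\rho(u,r)\ge\varepsilon$ for all $r\in A$ and all $u$ in a non-empty set $U$, then $|S|\ge\varepsilon|U|^{1-\tau(A)}$.*

*(b) For all large $n$, some connected network on $n$ nodes has a set $S$ of size $O_{A,\varepsilon}(n^{1-\tau(A)})$ such that at least $(1-\varepsilon)n$ nodes $u$ satisfy $\rho(u,r)\ge1-\varepsilon$ for all $r\in A$.*

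*Proof.* (a) Let $N=|U|$. The case $N=1$ is trivial, so assume $N\ge2$. Choose $u$ uniformly from $U$, put $x_\ell=\min\{1,\beta_\ell(u)/\log N\}$, and define $y$ by (5).

Fix $r\in A$. Choose $v$ uniformly from $S\cap B(u,r)$, and let $u=z_0,z_1,\dots,z_r=v$ be the fixed walk. For $b<a\le r$, Proposition 1(i) gives $H(z_b\mid z_a,v)\le\beta_{2a-b}(u)$. Since $z_b$ is a function of $(u,v)$, this entropy is also at most $\log N$. Therefore
$$H(u\mid z_a,v)\le x_{2a-b}\log N+H(u\mid z_b,v).$$
By induction, $H(u\mid z_a,v)\le y_a\log N$. Taking $a=r$ and applying Proposition 1(ii),
$$y_r\log N\ge H(u\mid v)\ge(1+x_r)\log N-\log(|S|/\varepsilon).$$
So $\tau=1-\log(|S|/\varepsilon)/\log N$ satisfies (4), and hence is at most $\tau(A)$.

(b) Take an optimal solution $(x,y,\tau)$. By Proposition 2, $\tau>0$. Put $N=\lceil(1-\varepsilon)n\rceil$, $M=\lceil2m/\varepsilon\rceil$ and $K=2M(m+1)^2/\varepsilon$. Build the tower with
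$$c_a=M\cdot2^{\lfloor y_a\log N\rfloor}\qquad(1\le a\le m).$$
For each $r\in A$, blow up every node of level $r$ into $\lceil KN^{x_r}\rceil$ copies. Let $S$ be the set of all these copies.

Since $y_r\le x_{2r}\le1$, level $r$ had at most $2N^{1-y_r}$ nodes. Thus $|S|\le4KmN^{1-\tau}$. The other nodes above level 0 number at most $m(N/M+1)\le\varepsilon n/2+m$. Add a root adjacent to all of level $m$, and attach leaves to it until there are $n$ nodes. These last nodes are at distance more than $m$ from level 0.

Let $u$ be on level 0 and let $r\in A$. The ball $B(u,r)$ contains at least $KN^{x_r}$ nodes of $S$. If $b\le a$ and $2a-b\le r$, then (4) gives
$$c_a/c_b\le2MN^{y_a-y_b}\le2MN^{x_r}.$$
By (3), the ball contains at most $2M(m+1)^2N^{x_r}=\varepsilon KN^{x_r}$ nodes outside $S$. □

This gives the second row of Table 1. Suppose that $S$ holds a fixed share above $1-1/|A|$ at each cutoff in $A$. Then the average over $u$ of $\sum_{r\in A}(1-\rho(u,r))$ is bounded away from 1 from below. Markov's inequality now supplies a set $U$ of linear size to which (a) applies, and (b) gives the matching construction. Theorem 2 also determines the largest shares in $g_4$.

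**Corollary 1.** *Let $f$ be a decay function and $0\le\alpha<1$. Suppose that $s(n)/n^\alpha\to\infty$ and $s(n)=n^{\alpha+o(1)}$. Then the largest share of $s(n)$ nodes in $g_4$, over unweighted networks on $n$ nodes, tends to*
$$\Gamma=\sup\Big\{\sum_{r\in A}\big(f(r)-f(r+1)\big)\ :\ 1-\tau(A)\le\alpha\Big\}.$$

*Proof.* The lower bound follows from Theorem 2(b) and (2). For the upper bound, fix $\varepsilon>0$ and choose $m$ with $f(m+1)\le\varepsilon$. Let $A(u)$ be the set of $r\in\{1,\dots,m\}$ with $\rho(u,r)\ge\varepsilon$. By Theorem 2(a), each of the finitely many sets $A$ with $1-\tau(A)>\alpha$ equals $A(u)$ for only $o(n)$ nodes $u$. Every other node $u\notin S$ has $\rho(u,r)=0$ for $r<1$, and so has $\int\rho(u,r)\,d\mu\le\Gamma+2\varepsilon$. □

Even for two cutoffs, the exponent depends on their arithmetic.

**Proposition 3.** *Let $1\le r<r'$ be integers, let $Z=\lceil r/(r'-r)\rceil$, and let $L$ be the number of binary digits of $Z$. Then*
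$$1-\tau(\{r,r'\})=\begin{cases}L/(L^2+1)&\text{if }Z=2^L-1,\\[2pt] 1/L&\text{otherwise.}\end{cases}$$

*Proof.* By (5), we may take $y_r$ to be the least cost of descending from $r$ to 0, where a step from $a$ to $b$ costs $x_{2a-b}$. Write the current position as $r-e(r'-r)$. The descent starts at $e=0$ and ends once $e\ge r/(r'-r)$. A step with $2a-b\le r$ takes $e$ to at most $2e$, and a step with $2a-b\le r'$ takes it to at most $2e+1$. Call the longest available steps of these two kinds *short* and *long*. They cost at most $x_r$ and $x_{r'}$, respectively. Note also that $x_{r'}\le1-\tau$.

Suppose $Z\le2^L-2$. Then $L-1$ long steps and one short step suffice, so $\tau\le(L-1)x_{r'}\le(L-1)(1-\tau)$. Hence $1-\tau\ge1/L$.

Suppose $Z=2^L-1$. Then $L$ long steps suffice, and so do one long step and $L$ short ones. Thus
$$x_r+\tau\le Lx_{r'},\qquad x_r+\tau\le x_{r'}+Lx_r.$$
Adding $L-1$ times the first inequality to the second gives $L\tau\le(L^2-L+1)(1-\tau)$. Hence $1-\tau\ge L/(L^2+1)$.

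To attain these values of $\tau$, let $x_\ell$ equal $x$ for $\ell\le r$, equal $x'=1-\tau$ for $r<\ell\le r'$, and equal 1 beyond. Take $x=1/L$ in the first case and $x=(L-1)/(L^2+1)$ in the second. Every descent from $r'$ begins with a step of cost $1=x'+\tau$.

A descent from $r$ with no step of cost 1 has at least $L$ steps, and its first step costs $x'$. In the first case it therefore costs at least $1=x+\tau$. In the second case it either has $L$ steps, all of cost $x'$, or has more than $L$ steps. It then costs at least $Lx'=x'+Lx=x+\tau$. □

### 4.3 Game 3 with arbitrary node values

So far, $S$ could ignore a small fraction of the nodes. This fails if those nodes may be the valuable ones. By (1), $S$ holds a share of at least $\theta$ in $g_3$ *for every choice of node values* if and only if $\rho(u,r)\ge\theta$ for every node $u$. For the majority threshold, this is the definition of an $r$-monopoly.

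For $r=2t+1\ge3$, let
$$J=\lfloor\log_4(3t+1)\rfloor\ge1,\qquad\gamma(r)=\frac{3J+1}{5J+2}.$$
For even $r\ge2$, let $\gamma(r)=3/5$.

**Theorem 3.** *Let $r\ge2$ be an integer and $0<\varepsilon<1$, and consider unweighted networks.*

*(a) If $\rho(u,r)\ge\varepsilon$ for every node $u$, then $|S|\ge\varepsilon n^{\gamma(r)}$.*

*(b) For all large $n$, some connected network on $n$ nodes has a set $S$ of size $O_{r,\varepsilon}(n^{\gamma(r)})$ with $\rho(u,r)\ge1-\varepsilon$ for every node $u$.*

For odd $r$, both parts use the numbers $h_j=(4^j-1)/3$ for $0\le j<J$. They satisfy $h_{j+1}=4h_j+1$ for $j\le J-2$, and the definition of $J$ gives
$$4h_{J-1}+1\le t\le4(4h_{J-1}+1).\tag{6}$$

The lower bound follows a walk from a random node to $S$. The inner nodes of this walk must also see $S$, so we restart the walk from one of them, and repeat.

*Proof of Theorem 3(a).* Put $Y=\log n$, $\lambda=\log(|S|/\varepsilon)$ and $\beta=\beta_r$. Every ball of radius $r$ has at most $|S|/\varepsilon$ nodes. Apply Proposition 1(ii) with $u=w=z$, and note that $H(z\mid v)\le\lambda$. This shows that every random node $z$ satisfies
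$$H(z)+\beta(z)\le2\lambda.\tag{7}$$

Let $u$ be uniform on $V$, let $b_0=\beta(u)$, and let $t=\lfloor r/2\rfloor$. By (7),
$$b_0\le2\lambda-Y.\tag{8}$$
If a random node $z$ is always within distance $t$ of $u$, then Proposition 1(i) gives $H(u\mid z)\le b_0$. Hence $H(z)\ge Y-b_0$, and by (7),
$$\beta(z)\le2\lambda-Y+b_0.\tag{9}$$

*Even $r$.* Choose $v$ uniformly from $S\cap B(u,r)$, and let $z$ be the middle node of the fixed walk from $u$ to $v$. By Proposition 1 and (9),
$$Y+b_0-\lambda\le H(u\mid v)\le H(z\mid v)+H(u\mid z)\le\beta(z)+b_0\le2\lambda-Y+2b_0.$$
Together with (8), this gives $3Y\le5\lambda$.

*Odd $r$.* We define random walks $P^0,\dots,P^{J-1}$ from $u$, where $P^j$ has $r+h_j$ steps and nodes $z^j_0,z^j_1,\dots$. The walk $P^j$ copies the first $h_j$ steps of $P^{j-1}$ (none if $j=0$), and so arrives at a node $w_j$. It then picks $v_j$ uniformly from $S\cap B(w_j,r)$, using fresh randomness, and follows the fixed $r$-step walk to $v_j$. Thus $w_0=u$. Put
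$$b_j=\beta(w_j),\qquad a_j=t+1+2h_j,\qquad e_j=H(u\mid z^j_{a_j}).$$
The node $z^j_{a_j}$ exists because $h_j\le t$.

The node $v_j$ is within distance $t+1+h_j$ of $z^j_t$, and within distance $t-h_j$ of $z^j_{a_j}$. These two numbers sum to $r$. So Proposition 1(i) gives $H(z^j_{a_j}\mid v_j)\le\beta(z^j_t)$. By Proposition 1(ii) and (9),
$$Y+b_j-\lambda\le H(u\mid v_j)\le\beta(z^j_t)+e_j\le2\lambda-Y+b_0+e_j.$$
Rearranging,
$$2Y-3\lambda\le b_0+e_j-b_j\qquad(0\le j<J).\tag{10}$$

We next bound $e_j$.

- For $j\le J-2$, the node $z^j_{a_j}$ is within distance $a_j-h_{j+1}$ of $w_{j+1}=z^j_{h_{j+1}}$, and within distance $a_j$ of $u$. These numbers sum to $2t+2+4h_j-h_{j+1}=r$. Hence $e_j\le b_{j+1}$.
- For $j=J-1$, the node $z^j_{a_j}$ is within distance $a_j$ of $u$, and within distance $a_j-t$ of $z^j_t$. These numbers sum to $t+2+4h_{J-1}$, which is at most $r$ by (6). Hence $e_j\le H(z^j_t\mid z^j_{a_j})+H(u\mid z^j_t)\le2b_0$.

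Sum (10) over $j$. The terms $b_1,\dots,b_{J-1}$ cancel, and (8) gives
$$J(2Y-3\lambda)\le(J+1)b_0\le(J+1)(2\lambda-Y).$$
Thus $(3J+1)Y\le(5J+2)\lambda$, as required. □

For the upper bound, we reduce the construction to finding a sequence of integers.

**Proposition 4.** *Let $r\ge2$, $1\le p\le r$ and $0<\sigma<\eta$ be integers. Let $\Phi:\{0,\dots,r+p-1\}\to\{0,\dots,\eta\}$ be non-decreasing, with $\Phi(0)=0$, $\Phi(1)\ge1$ and $\Phi(p)\ge\eta-\sigma$. Put $X(h)=\Phi(r+h)-(\eta-\sigma)$. Suppose that for all $b,h\in\{0,\dots,p-1\}$:*

*(T1) $\Phi(r+b)-\Phi(b)\le\sigma$;*

*(T2) $\Phi(a)-\Phi(b)\le X(h)$ whenever $a\ge\max(b,h)$ and $2a\le r+b+h$.*

*Then the conclusion of Theorem 3(b) holds with exponent $\sigma/\eta$.*

*Proof.* Let $q=\lceil n^{1/\eta}\rceil$ and $K=\lceil2r^2/\varepsilon\rceil$. Build the tower with $N=q^\eta$ and $c_a=q^{\Phi(a)}$. For each $h<p$, blow up every node of level $r+h$ into $Kq^{X(h)}$ copies, so that this level has $Kq^\sigma$ nodes. Let $S_0$ be the union of all levels from $p$ upwards. Then $|S_0|\le rKq^\sigma$.

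Add a set $R$ of $Kq^\sigma$ new nodes. To each node of $S_0$ attach a private path of $r-1$ new nodes, and join the last of these to all of $R$. Let $S$ consist of $S_0$, the private paths and $R$. The network is connected and $|S|=O(q^\sigma)$. A route from $R$ to $V\setminus S$ has length more than $r$, so routes through $R$ can be ignored when we count nodes outside $S$ in a ball of radius $r$.

Summing (3) over the levels $b<p$ produces at most $2r^2$ terms. We check each kind of node.

- A node on a level $h<p$ has $Kq^{X(h)}$ nodes of $S$ at distance $r$. By (T2), its ball has at most $2r^2q^{X(h)}$ nodes outside $S$.
- The ball of a node of $S_0$ contains $R$. Every term of (3) has $a\le r+b$, so by (T1) the ball has at most $2r^2q^\sigma$ nodes outside $S$.
- The ball of a node on a private path also contains $R$. Its nodes outside $S$ all lie in the ball of the path's base node.
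- The ball of a node of $R$ lies inside $S$.

So $\rho(u,r)\ge K/(K+2r^2)\ge1-\varepsilon$ for every $u$. Level 0 has at least $n$ nodes, all of them leaves outside $S$, and there are only $O(q^{\eta-1})$ other nodes. Deleting nodes of level 0 until $n$ nodes remain lowers no value of $\rho$. □

*Proof of Theorem 3(b).* We apply Proposition 4.

*Even $r=2t$.* Take $\eta=5$, $\sigma=3$ and $p=t+1$. Let $\Phi(0)=0$, and let $\Phi$ equal 1 on $[1,t]$, 2 on $(t,r)$, 3 at $r$, and 4 above $r$. Then $X(0)=1$, $X(h)=2$ for $h\ge1$, and (T1) holds with equality. In (T2), we have $a\le t$ if $b=h=0$, we have $a<r$ if exactly one of $b,h$ is zero, and we have $a\le r$ otherwise. Each case gives the required bound.

*Odd $r=2t+1$.* Extend the sequence $h_j$ by $h_J=\lceil t/4\rceil$. With $j$ ranging over $0,\dots,J$, let
$$\psi(x)=\#\{j:h_j\le x\},\qquad\chi(x)=\#\{j:t+1+2h_j\le x\}.$$
Take $\eta=5J+2$, $\sigma=3J+1$ and $p=\min\{r,\ t+1+2h_J\}$. Let $\Phi(0)=0$ and
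$$\Phi(a)=J+\chi(a)\quad(1\le a<r),\qquad\Phi(r+h)=3J+\psi(h)+\chi(h)\quad(0\le h<p).\tag{11}$$
Appendix A verifies the hypotheses of Proposition 4. □

## 5. Worked Examples

### 5.1 Decay functions

Michalak et al. (2013) ran their experiments with the three decay functions of Table 2. For each of them, $\log r$ has a unimodal density under $\mu$. The best $k$ intervals are therefore adjacent, and $\Lambda_k(f)=\max_r\big(f(r)-f(2^kr)\big)$.

| $f(d)$ | $\Lambda_k(f)$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | Smallest set holding a majority |
|---|---|---|---|---|---|---|
| $1/(1+d)$ | $\frac{2^{k/2}-1}{2^{k/2}+1}$ | 0.172 | 0.333 | 0.478 | 0.600 | $\Theta(n^{3/4})$ |
| $1/(1+d^2)$ | $\frac{2^k-1}{2^k+1}$ | 0.333 | 0.600 | 0.778 | 0.882 | $\Theta(n^{1/2})$ |
| $e^{-d}$ | $(1-2^{-k})\,2^{-k/(2^k-1)}$ | 0.250 | 0.472 | 0.650 | 0.779 | $\Theta(n^{2/3})$ |

Table 2: Largest limiting shares in $g_4$ on weighted networks.

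For all three functions, $f(r)-f(2r)$ decreases on $[1,\infty)$. By Proposition 2, the limit in Corollary 1 for unweighted networks is then $f(1)-f(2^k)$, where $k=\lfloor1/(1-\alpha)\rfloor$.

### 5.2 Cutoffs

By Proposition 3, holding 99% of the centrality of $g_3$ at two cutoffs of an unweighted network requires the following numbers of nodes.

| Cutoffs | 2, 3 | 3, 4 | 4, 5 | 7, 8 | 8, 9 |
|---|---|---|---|---|---|
| Order of size | $n^{1/2}$ | $n^{2/5}$ | $n^{1/3}$ | $n^{3/10}$ | $n^{1/4}$ |

On weighted networks, the construction of Theorem 1(b) achieves each of these with a bounded number of nodes.

By Theorem 3, the smallest $r$-monopolies for odd $r$ have the following sizes.

| Odd $r$ | 3–9 | 11–41 | 43–169 | 171–681 |
|---|---|---|---|---|
| Order of size | $n^{4/7}$ | $n^{7/12}$ | $n^{10/17}$ | $n^{13/22}$ |

For $r=3$, formula (11) gives $\Phi=(0,1,2,4,5,6)$. The tower has three levels outside $S$, of sizes $q^7$, $q^6$ and $q^5$, and three levels inside $S$, each of size $Kq^4$.

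## 6. Conclusions and Future Work

Distance-based Shapley centrality can be very unequal at one cutoff, but it takes polynomially many nodes to dominate at well-separated cutoffs, or to dominate for all node values. We have determined the exponents in these settings. For odd cutoffs and arbitrary node values, they form an infinite sequence that increases to the exponent for even cutoffs.

Several questions remain. We have not found the exact share at the critical sizes $s=c\,n^{1-1/k}$, where it should depend on $c$. Our constructions contain large complete bipartite subgraphs, so planar networks and other sparse classes may admit stronger bounds. Finally, the threshold games $g_2$ and $g_5$ are not averages of cutoff games, and our results do not cover them.

## Appendix A. Verification of the Construction for Odd Cutoffs

We first record some properties of $h_0,\dots,h_J$. By (6), $h_{J-1}<h_J\le4h_{J-1}+1$. Hence
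$$h_1=1,\qquad h_j<h_{j+1}\le4h_j+1\quad(j<J),\qquad h_J\le t\le4h_J.$$
The sequence is also superadditive: $h_i+h_j\le h_{i+j}$ whenever $i+j\le J$. This is trivial if $i$ or $j$ is zero. Otherwise, $4^i+4^j\le4^{i+j-1}+4$ gives $h_i+h_j\le h_{i+j-1}+1\le h_{i+j}$.

For $x<p$ we have $\chi(x)\le J$. So $\Phi$ is non-decreasing and at most $5J+1$, and $\Phi(1)=J\ge1$. Moreover, $\Phi(p)$ equals $2J+1$ if $p<r$, and $3J+1$ if $p=r$. In both cases it is at least $\eta-\sigma=2J+1$. Finally,
$$X(h)=J-1+\psi(h)+\chi(h)\ge J.$$

**Condition (T1).** The left side equals $3J+1$ for $b=0$. For $b\ge1$ it equals $2J+\psi(b)\le3J+1$.

**Condition (T2).** Let $b,h<p$, $a\ge\max(b,h)$ and $2a\le r+b+h$. There are three cases.

*Case 1: $a<r$ and $b=0$.* It suffices to show that $\chi(a)+1\le\psi(h)+\chi(h)$. This is clear if $\chi(a)=0$. If $\chi(a)=j+1$, then $h\ge2a-r\ge4h_j+1$. For $j<J$, this gives $\psi(h)\ge j+2$. For $j=J$, it gives $h\ge t+1$, so that $\psi(h)=J+1$ and $\chi(h)\ge1$.

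*Case 2: $a<r$ and $b\ge1$.* The left side is $\chi(a)-\chi(b)$. This is at most $J\le X(h)$, unless $\chi(a)=J+1$ and $b\le t$. In that event $h\ge2a-r-b\ge4h_J+1-t\ge1$. Hence $\psi(h)\ge2$ and $X(h)\ge J+1$.

*Case 3: $a=r+e$ with $e\ge0$.* Now $b+h\ge r+2e$. Since $b,h\le r-1$, it follows that $b\ge1$ and $e<t$. So $\chi(e)=0$, and we must show that
$$J+1+\psi(e)\le\psi(h)+\chi(h)+\chi(b).$$

We claim first that $h\ge h_J$. We have $h\ge r-b\ge r-p+1$. For $t=1$, this is $1=h_J$. For $t\ge2$, it is at least $t+1-2h_J\ge h_J$, because $3\lceil t/4\rceil\le t+1$. Thus $\psi(h)=J+1$.

Let $i=\chi(b)$ and $j=\chi(h)$, both of which are at most $J$. It remains to show that $\psi(e)\le i+j$, which is trivial if $i+j>J$. By the definition of $\chi$, we have $b\le t+2h_i$ and $h\le t+2h_j$. Together with $b+h\ge2t+1+2e$, this gives $e<h_i+h_j\le h_{i+j}$. Therefore $\psi(e)\le i+j$. □
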